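\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite,framed}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\compl}[1]{\overline{#1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lind}{lind}
\newcommand{\vlind}{\overrightarrow{\mathrm{lind}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\chr}{char}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}

\title{On the Cost of Changing the Field\\ in Linear Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{LS} it is shown that the linear index of a digraph can depend strongly on the characteristic of the field. In \cite{EJ1,EJ2}, the digraphs with a scalar linear index code of length $k$ over $\F_q$ are shown to have a hardest member $H_k^q$. The worst-case cost of changing the field is therefore the index of $H_k^q$ over the new field. For $q=2$, these works place it between a quasi-polynomial function of $k$ and $2^k-1$.

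In this paper we determine this cost for $q=2$, up to a factor of $3/\sqrt2$. A binary scalar linear code of length $k$ can be converted into a scalar linear code of length at most $2^{\lceil k/2\rceil}+2^{\lfloor k/2\rfloor}-2$ over any field. Conversely, over every field of characteristic other than two, every linear code for $H_k^2$, of any block length, has rate at least $\sqrt{2^k-1}$. The converse comes from a family of characteristic-dependent rank inequalities. For every fixed $q$, they also give a lower bound exponential in $k$ in every characteristic not dividing $q$.

Our next result is about vector codes. A linear code over $\F_q$ of block length $t$ and length $k\ge 2t$ can be converted into a vector linear code of rate $O(q^{(k-2t)/2})$ over any field, and this is optimal up to an absolute constant when the new field has characteristic zero. Finally, we give graphs with a non-linear code of $k$ bits, for one-bit messages, on which every linear code over every field has rate $\Omega(2^{k/3})$.
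\end{abstract}

\section{Introduction}\label{sec:intro}
In the \emph{index coding} problem of Birk and Kol \cite{BK}, one broadcast must serve many receivers, each of which already knows some of the messages. The side information is described by a digraph $G$. The length of the best scalar linear code over a field $\F$, written $\lind_\F(G)$, is the minrank of $G$ over $\F$ \cite{BBJK,LS}. We write $\vlind_\F(G)$ for the best rate of linear codes of arbitrary block length.

Both quantities depend on the field. For any two finite fields of different characteristics, Lubetzky and Stav \cite{LS} constructed $n$-vertex graphs with linear index $\exp(O(\sqrt{\log n\log\log n}))$ over the first and $n^{1-o(1)}$ over the second. In their graphs, a code of length $k$ thus becomes a code of length $\exp(\Omega(\log^2k/\log\log k))$. They used this to show that non-linear codes can beat linear ones. Blasiak, Kleinberg and Lubetzky \cite{BKL} obtained polynomial gaps for vector linear codes from the Fano and non-Fano matroids. Bukh and Cox \cite{BC} also studied the dependence of the vector parameter on the field.

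Ebrahimi and Jafari Siavoshani \cite{EJ1} considered the opposite question: what does a short code over one field guarantee over another? They showed that $\lind_{\F_q}(G)\le k$ exactly when $\compl G$ has a homomorphism to the complement of an explicit digraph $H_k^q$. Hence the best possible guarantee over $\F$ is $\lind_\F(H_k^q)$, whatever the size of $G$ \cite[Theorem~4]{EJ1}. They did not evaluate this number. Their study of $H_k^q$ in \cite{EJ2} gives the upper bound $(q^k-1)/(q-1)$, by a colouring.

Our main result answers the question for binary scalar codes. For every field $\F$ of characteristic other than two,
\begin{equation}\label{eq:main}
\sqrt{2^k-1}\;\le\;\vlind_\F(H_k^2)\;\le\;\lind_\F(H_k^2)\;\le\;2^{\lceil k/2\rceil}+2^{\lfloor k/2\rfloor}-2
\end{equation}
(Theorem~\ref{thm:binary}). The worst-case cost is about the square root of the colouring bound. Neither the size of the new field nor the block length changes it by more than a factor of $3/\sqrt2$.

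We prove three further results. Here $p$ is the characteristic of $\F_q$.
\begin{itemize}
\item If $\chr\F\ne p$ and $k\ge2$, then $\vlind_\F(H_k^q)\ge q^{(k-1)/q}$. Moreover, every small Nikodym set in $\F_q^k$ gives a lower bound, and for odd $q$ we obtain $q^{-1/2}(2q/(q+1))^{k/2}$ (Theorem~\ref{thm:lower}). So for fixed $q$, every change of characteristic has worst-case cost $2^{\Theta(k)}$.
\item A linear code over $\F_q$ of block length $t$ and length $k\ge2t$ implies $\vlind_\F(G)\le240\,q^{(k-2t)/2}$ for every $\F$ (Theorem~\ref{thm:vector}). If $\chr\F=0$, some such $G$ needs rate at least $1+q^{(k-2t)/2}$ (Theorem~\ref{thm:zero}).
\item For $k\ge4$, there is a graph with a non-linear code of $k$ bits, for one-bit messages, and with $\vlind_\F(G)\ge2^{k/3}/7$ for all fields at once (Theorem~\ref{thm:nonlinear}). As a function of the non-linear length, the separations stated in \cite{LS} and \cite{BKL} are quasi-polynomial and polynomial, respectively.
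\end{itemize}
When the new field has positive characteristic different from $p$, our upper and lower bounds have the same order of growth only for $q=2$ and $t=1$.

The main difficulty is the lower bound in positive characteristic, where spectral arguments are not available. We use instead a rank inequality attached to each total order of $\F_q^k$ (Lemma~\ref{lem:rank}), and we average it over a random order. Earlier characteristic-dependent rank inequalities can be found in \cite{BKL,DFZ}.

Several of our ingredients are borrowed. The upper bounds split a vector into two halves, as in the baby-step giant-step method \cite{Sh}. Lee, Wei and de Wolf \cite{LWW} bound the PSD-rank of the inner product matrix by a factorization close to the case $q=2$, $\F=\mathbb R$ of Theorem~\ref{thm:scalar}. Lemma~\ref{lem:core} is one step of a Harder--Narasimhan filtration \cite{HN}. Our use of random sampling is in the spirit of lower bounds for locally decodable codes \cite{KT}. Our Nikodym set for odd $q$ adapts the quadratic construction of Kakeya sets (see \cite{KLSS}). The lower bound in characteristic zero is an application of the scaling method of Forster \cite{Fo} (see also \cite{BDWY}).

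Section~\ref{sec:notation} fixes the notation and states the problem. Section~\ref{sec:equiv} reduces it to one family of digraphs. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:concl} concludes.

\section{Notation and Problem Statement}\label{sec:notation}

\subsection{Notation and Preliminaries}
Throughout, $q$ is a power of the prime $p$, and $\F$ is a field, finite or infinite. Vector spaces are finite dimensional. We write $\inner vw=v^\top w$, and $\be_a$ denotes a standard basis vector. A non-zero vector of $\F_q^k$ is \emph{normal} if its first non-zero entry is $1$. The set of normal vectors is $\cV$, and
\[
M=|\cV|=\frac{q^k-1}{q-1}.
\]
The symbols $\Ex_v$ and $\Ex_w$ denote averages over $\cV$.

For subspaces $U,W$ of a vector space, let
\[
\dim(U\mid W)=\dim(U+W)-\dim W=\dim U-\dim(U\cap W).
\]
For every subspace $S$, and every subspace $S'\subseteq S$, we have
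\begin{align}
\dim(U\mid W)&\le\dim(U\mid S)+\dim(S\mid W),\label{eq:triangle}\\
\dim(U\mid S')&=\dim(U\mid S)+\dim(U\cap S\mid S').\label{eq:chain}
\end{align}

Suppose that $\chr\F\neq p$. After a finite extension, $\F$ contains a primitive $p$th root of unity. There is then a non-trivial character $\psi:(\F_q,+)\to\F^*$. Its kernel has index $p$, and $\sum_{\lambda\in\F_q}\psi(\lambda c)=0$ for $c\ne0$.

Digraphs are finite and have no loops, and $\compl G$ is the directional complement of $G$. We write $G\preccurlyeq H$ if there is a homomorphism from $\compl G$ to $\compl H$, that is, a map of vertices that sends edges to edges. For example, this holds if $G$ is an induced subgraph of $H$.

\subsection{Problem Statement}
Each vertex $i$ of $G$ is a receiver. It wants the message $x_i$, and it knows $x_j$ whenever $(i,j)\in E(G)$. An index code is a function of the messages from which every receiver can recover its message, given what it knows.

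\begin{definition}
A \emph{linear $(N,T)$-code} for $G$ over $\F$ consists of matrices $P_i\in\F^{N\times T}$ and $Q_i\in\F^{T\times N}$, for $i\in V(G)$, such that
\[
Q_iP_i=I_T,\qquad Q_iP_j=0\ \text{ for all }(i,j)\in E(\compl G).
\]
Its \emph{length} is $N$, its \emph{block length} is $T$, and its \emph{rate} is $N/T$. It is \emph{scalar} if $T=1$. The least length of a scalar code is $\lind_\F(G)$. The infimum of the rates of all linear codes is $\vlind_\F(G)$.
\end{definition}

Here $x_j\in\F^T$. The transmitter sends $\sum_jP_jx_j$, and receiver $i$ applies $Q_i$ and subtracts the terms that it knows. The definition covers all linear encoders. Indeed, receiver $i$ can decode if and only if $P_i$ is injective modulo the sum of the spaces $\im P_j$ with $(i,j)\in E(\compl G)$, and this holds if and only if $Q_i$ exists.

The problem is to find the largest values of $\lind_\F(G)$ and $\vlind_\F(G)$ among all digraphs $G$ that have a linear $(k,t)$-code over $\F_q$.

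\subsection{Basic Reductions}
We use the following standard facts.

\begin{lemma}\label{lem:basic}
(i) If $G\preccurlyeq H$, then a linear $(N,T)$-code for $H$ gives one for $G$ over the same field (see \cite{EJ1}).\\
(ii) If $\F'$ is an extension of $\F$, then $\vlind_{\F'}(G)\le\vlind_\F(G)$. Equality holds if the extension is finite.\\
(iii) Let $G_1,\dots,G_r$ be induced subgraphs of $G$, each with a scalar code of length at most $L$ over $\F$. If every vertex lies in at least $\pi r>0$ of them, then $\vlind_\F(G)\le L/\pi$.
\end{lemma}
\begin{proof}
(i) Give each vertex the matrices of its image. (ii) A code over $\F$ is also a code over $\F'$. If $[\F':\F]=e$, replace each entry of a code over $\F'$ by the $e\times e$ matrix of multiplication by that entry. (iii) Take $T=\lceil\pi r\rceil$. Assign the $T$ symbols of each message to distinct subgraphs that contain its vertex, and send the $r$ codewords.
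\end{proof}

\section{An Equivalent Formulation for the Change of Field}\label{sec:equiv}
We recall the digraphs of \cite{EJ1,EJ2}, together with their version for block length $t$. An undirected analogue of the latter appears in \cite{BC}.

\begin{framed}
\begin{construction}[Digraphs $H_k^q$ and $H_{k,t}^q$]
The vertices of $H_k^q$ are the pairs $(v,w)\in\cV\times\cV$ with $\inner vw\neq0$. There is an edge of $\compl{H_k^q}$ from $(v,w)$ to $(v',w')$ if and only if $\inner v{w'}=0$.

The vertices of $H_{k,t}^q$ are the pairs $(B,A)$ of subspaces with $A\oplus B=\F_q^k$ and $\dim A=t$. There is an edge of $\compl{H_{k,t}^q}$ from $(B,A)$ to $(B',A')$ if and only if $A'\subseteq B$.

The map $(v,w)\mapsto(v^\perp,\F_qw)$ identifies $H_k^q$ with $H_{k,1}^q$.
\end{construction}
\end{framed}

\begin{lemma}[{see \cite[Theorem~2]{EJ1} for $t=1$}]\label{lem:universal}
A digraph $G$ has a linear $(k,t)$-code over $\F_q$ if and only if $G\preccurlyeq H_{k,t}^q$.
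\end{lemma}
\begin{proof}
A code gives the homomorphism $i\mapsto(\ker Q_i,\im P_i)$. Conversely, $H_{k,t}^q$ has a $(k,t)$-code: at $(B,A)$, choose $P$ with image $A$ and $Q$ with kernel $B$ such that $QP=I_t$. Now apply Lemma~\ref{lem:basic}(i).
\end{proof}

Our problem is therefore to estimate $\lind_\F(H_{k,t}^q)$ and $\vlind_\F(H_{k,t}^q)$. If $k<2t$, then $\compl{H_{k,t}^q}$ has no edges and both equal $1$. If $\chr\F=p$, then passing through $\F_p$ with Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:same}
\vlind_\F(H_{k,t}^q)\le k/t .
\end{equation}
The case of interest is thus $k\ge2t$ and $\chr\F\ne p$.

\section{Main Results}\label{sec:main}
We first give two ways to convert a code to another field. We then prove the rank inequality and derive lower bounds from it. The last two subsections treat characteristic zero and non-linear codes.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:scalar}
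For every field $\F$ and every $k\ge1$,
\[
\lind_\F(H_k^q)\le q^{\lceil k/2\rceil}+q^{\lfloor k/2\rfloor}-2 .
\]
\end{theorem}
\begin{proof}
Write $\F_q^k=X_1\oplus X_2$, with summands of dimensions $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Let $X=X_1\cup X_2$, so that $|X|=|X_1|+|X_2|-1$. For a vertex $(v,w)$, write $w=a-b$ with $a\in X_1$ and $b\in X_2$. In $\F^X$, put
\[
P_{(v,w)}=\be_a-\be_b,\qquad
Q_{(v,w)}=\sum_{c\in X:\ \inner vc=\inner va}\be_c^\top .
\]
Since $\inner va\ne\inner vb$, we have $Q_{(v,w)}P_{(v,w)}=1$. If $w'=a'-b'$ satisfies $\inner v{w'}=0$, then $\inner v{a'}=\inner v{b'}$, and so $Q_{(v,w)}P_{(v',w')}=0$. All the vectors $P_{(v,w)}$ have coordinate sum zero. They therefore lie in a space of dimension $|X|-1$, to which we restrict the code.
\end{proof}

With characters and longer blocks, we can remove $2t$ dimensions before taking the square root.

\begin{theorem}\label{thm:vector}
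For every field $\F$ and all $t\ge1$ and $k\ge2t$,
\[
\vlind_\F(H_{k,t}^q)\le240\,q^{(k-2t)/2}.
\]
\end{theorem}
\begin{proof}
Let $d=k-2t$. If $\chr\F=p$, use \eqref{eq:same} and $k/t\le d+2$. Otherwise, by Lemma~\ref{lem:basic}(ii), we may assume that the character $\psi$ exists.

\emph{Step 1: splitting $\F_q^d$.} There are sets $X_1,X_2\subseteq\F_q^d$, each of size at most $\sqrt2\,q^{d/2}$, with $X_1+X_2=\F_q^d$. To see this, identify the additive group with $\F_p^m$. If $m$ is even, take complementary subspaces of dimension $m/2$. If $m=2r+1$, let $s=\lceil\sqrt p\,\rceil\le\sqrt{2p}$ and take
\[
X_1=\F_p^r\times\{0\}^r\times\{0,1,\dots,s-1\},\qquad
X_2=\{0\}^r\times\F_p^r\times\{0,s,\dots,(s-1)s\}.
\]

\emph{Step 2: a random basis.} Let $(P_i,Q_i)$ be a $(k,t)$-code for $H_{k,t}^q$ over $\F_q$, and let $g\in GL_k(\F_q)$ be uniformly random. Let $C_i$ consist of the first $t$ rows of $gP_i$, and let $D_i$ consist of the last $t$ columns of $Q_ig^{-1}$. Call $i$ \emph{good} if $C_i$ and $D_i$ are invertible. We claim that $i$ is good with probability at least $\gamma^3$, where $\gamma=\prod_{j\ge1}(1-2^{-j})>0.288$.

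Let $A=\im P_i$ and $B=\ker Q_i$. Let $Y\subseteq Z$ be the spans of the last $t$ and the last $k-t$ columns of $g^{-1}$. This is a uniformly random flag, and $i$ is good if and only if $B\cap Y=0$ and $A\cap Z=0$. A uniformly random subspace of complementary dimension is a complement of a given subspace with probability at least $\gamma$. So $B\cap Y=0$ with probability at least $\gamma$. Given this event, $Y$ is the graph of a uniformly random linear map $A\to B$. Since $\dim A\le\dim B$, this map is injective with probability at least $\gamma$, and then $A\cap Y=0$. Given such a $Y$, the space $Z/Y$ is a complement of $(A+Y)/Y$ with probability at least $\gamma$, and then $A\cap Z=0$. This proves the claim.

\emph{Step 3: a scalar code for many vertices.} Let $\alpha\in\F_q^t$ be uniformly random and independent of $g$. For good $i$, define $w_i,v_i\in\F_q^d$ and $y_i,z_i\in\F_q^t$ by
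\[
gP_iC_i^{-1}\be_1=(\be_1^\top,w_i^\top,y_i^\top)^\top,\qquad
\alpha^\top D_i^{-1}Q_ig^{-1}=(z_i^\top,v_i^\top,\alpha^\top).
\]
For good $i$ and $j$, multiplying these vectors gives
\[
c_{ij}:=\inner{z_i}{\be_1}+\inner{v_i}{w_j}+\inner\alpha{y_j}=\alpha^\top D_i^{-1}Q_iP_jC_j^{-1}\be_1 .
\]
Hence $c_{ij}=0$ on the edges of $\compl{H_{k,t}^q}$, while $c_{ii}$ is uniform in $\F_q$ for fixed $g$. Let $G_{g,\alpha}$ be the subgraph induced by the good vertices with $\psi(c_{ii})\ne1$. Each vertex lies in it with probability at least $\gamma^3/2$.

Write $w_j=a_j+b_j$ with $a_j\in X_1$ and $b_j\in X_2$. In $\F^{X_1}\oplus\F^{X_2}$, let
\[
P'_j=\big(\psi(\inner\alpha{y_j})\,\be_{a_j},\ -\be_{b_j}\big).
\]
Let $Q'_i$ be the row vector with entry $\psi(\inner{z_i}{\be_1}+\inner{v_i}a)$ at $a\in X_1$ and entry $\psi(-\inner{v_i}b)$ at $b\in X_2$. Then
\[
Q'_iP'_j=\psi(-\inner{v_i}{b_j})\,\big(\psi(c_{ij})-1\big).
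\]
After rescaling the $Q'_i$, this is a scalar code for $G_{g,\alpha}$ of length at most $2\sqrt2\,q^{d/2}$. Apply Lemma~\ref{lem:basic}(iii) to the list of all $G_{g,\alpha}$. The result follows because $4\sqrt2/\gamma^3<240$.
\end{proof}

\subsection{A Characteristic-Dependent Rank Inequality}
Let $(U_w)_{w\in\cV}$ be a family of subspaces of a vector space over $\F$. For $D\subseteq\cV$ and $v\in\F_q^k$, put
\[
U(D)=\sum_{w\in D}U_w,\qquad W_v=\sum_{w\in\cV:\ \inner vw=0}U_w .
\]
In the application, $W_v$ will be the interference seen by a receiver $(v,w)$. For a total order $\prec$ on $\F_q^k$ and a point $u\in\F_q^k$, put
\[
D_\prec(u)=\{w\in\cV:\ u+\lambda w\prec u\ \text{ for all }\lambda\in\F_q^*\}.
\]
This is the set of directions of the lines whose last point is $u$.

\begin{lemma}\label{lem:rank}
If $\chr\F\ne p$, then for every family $(U_w)$ and every total order $\prec$,
\[
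\sum_{v\in\F_q^k}\dim W_v\ \ge\ \sum_{u\in\F_q^k}\dim U(D_\prec(u)).
\]
\end{lemma}
\begin{proof}
Extending scalars changes none of these dimensions, so we may assume that $\psi$ exists. For a function $f$ from $\F_q^k$ to the ambient space, let
\[
\hat f(v)=\sum_{u\in\F_q^k}\psi(\inner vu)f(u).
\]
The map $f\mapsto\hat f$ is a linear bijection, because $q\ne0$ in $\F$. Therefore the space
\[
\cB=\{f:\ \hat f(v)\in W_v\text{ for all }v\in\F_q^k\}
\]
has dimension $\sum_v\dim W_v$.

Let $z\in U_w$. Let $f$ be equal to $z$ on the line $u+\F_qw$ and to zero elsewhere. If $\inner vw\ne0$, then $\hat f(v)=0$. If $\inner vw=0$, then $\hat f(v)$ is a multiple of $z$, and $z\in W_v$. So $f\in\cB$.

Let $\cB_u$ consist of the functions in $\cB$ that vanish at all points after $u$. These spaces form a chain that ends with $\cB$. Consider evaluation at $u$ as a linear map on $\cB_u$. Its kernel is the previous space of the chain, or zero if $u$ is the first point. By the last paragraph, its image contains $U_w$ for every $w\in D_\prec(u)$. So the dimension of the chain grows by at least $\dim U(D_\prec(u))$ at $u$. Summing over $u$ completes the proof.
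\end{proof}

\begin{example}
The hypothesis on the characteristic is needed. Let $q=2$, $k=3$, $\F=\F_2$ and $U_w=\F_2w$; this is the Fano plane. Choose an order whose first four points are affinely independent. The left side is $3+7\cdot2=17$, and the right side is $0+1+2+5\cdot3=18$.
\end{example}

We will choose $\prec$ at random, so that $D_\prec(u)$ contains many random directions. This is useful when a few random subspaces $U_w$ span almost everything. The next two lemmas isolate the part of an arbitrary family that has this property.

\begin{definition}
Let $K\ge1$ be real. A family $(U_w)_{w\in\cV}$ of subspaces of $S$ is \emph{$K$-spread in $S$} if every subspace $S'\subseteq S$ satisfies
\[
\Ex_w\dim(U_w\mid S')\ge\frac{\dim(S\mid S')}{K}.
\]
\end{definition}

\begin{lemma}\label{lem:sample}
Let $(U_w)$ be $K$-spread in $S$. Let $w_1,\dots,w_m$ be sampled uniformly from $\cV$, either with or without replacement. Then
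\[
\Ex\,\dim(S\mid U_{w_1}+\dots+U_{w_m})\le(1-1/K)^m\dim S .
\]
\end{lemma}
\begin{proof}
Let $S'$ be the sum of the subspaces sampled so far. The next sample $w$ lowers its codimension by $\dim(U_w\mid S')$. On average over $\cV$, this is at least a $1/K$ fraction of that codimension. Earlier samples contribute zero to the average, so excluding them can only increase it. The claim follows by induction on $m$.
\end{proof}

\begin{lemma}\label{lem:core}
For every family $(U_w)_{w\in\cV}$ of subspaces of $\F^N$ and every $K\ge1$, there is a subspace $S\subseteq\F^N$ such that\\
(i) $\Ex_w\dim(U_w\mid S)\le(N-\dim S)/K$, and\\
(ii) the family $(U_w\cap S)$ is $K$-spread in $S$.
\end{lemma}
\begin{proof}
The function $S\mapsto\dim S+K\,\Ex_w\dim(U_w\mid S)$ takes finitely many values. Let $S$ minimize it. Comparing $S$ with $\F^N$ gives (i). Comparing $S$ with $S'\subseteq S$ and using \eqref{eq:chain} gives $K\,\Ex_w\dim(U_w\cap S\mid S')\ge\dim S-\dim S'$, which is (ii).
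\end{proof}

\subsection{Lower Bounds}
In this subsection we fix $q$, $k$ and a field $\F$ with $\chr\F\ne p$.

\begin{definition}
A real number $K\ge1$ is \emph{admissible} if, for every vector space $S$ over $\F$ and every $K$-spread family in $S$,
\[
\Ex_v\dim(S\mid W_v)\le\frac{\dim S}{K}.
\]
\end{definition}

\begin{lemma}\label{lem:transfer}
Let $K$ be admissible. Let $G$ be the subgraph of $H_k^q$ induced by vertices $(v_1,w_1),\dots,(v_n,w_n)$, where the $v_i$ are distinct and the $w_i$ are distinct. Then $\vlind_\F(G)\ge nK/M$. In particular, $\vlind_\F(H_k^q)\ge K$.
\end{lemma}
\begin{proof}
Take a linear $(N,T)$-code for $G$ over $\F$. Let $U_{w_i}=\im P_i$, and let $U_w=0$ for all other $w\in\cV$. The matrix $Q_i$ vanishes on $W_{v_i}$ and maps $U_{w_i}$ onto $\F^T$. So $\dim(U_{w_i}\mid W_{v_i})\ge T$.

Let $S$ be given by Lemma~\ref{lem:core}. Apply \eqref{eq:triangle} for each $i$ and sum. Since the $v_i$ are distinct and the $w_i$ are distinct, we get
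\[
nT\le M\,\Ex_w\dim(U_w\mid S)+M\,\Ex_v\dim(S\mid W_v).
\]
The first average is at most $(N-\dim S)/K$. The second can only increase if we replace each $U_w$ by $U_w\cap S$, so by admissibility it is at most $(\dim S)/K$. Thus $nT\le MN/K$.

For the last claim, note that the relation $\inner vw\ne0$ defines a regular bipartite graph on two copies of $\cV$. A perfect matching in it gives a subgraph $G$ with $n=M$.
\end{proof}

It remains to find admissible numbers. Apply Lemma~\ref{lem:rank} to a family of subspaces of $S$, pass to codimensions, and drop the term $v=0$. For any random order $\prec$, this gives
\begin{equation}\label{eq:avg}
(q^k-1)\,\Ex_v\dim(S\mid W_v)\le\sum_{u\in\F_q^k}\Ex_\prec\dim\big(S\mid U(D_\prec(u))\big).
\end{equation}

\begin{definition}[cf.~\cite{Dv}]
A set $R\subseteq\F_q^k$ is a \emph{Nikodym set} if for every $u\notin R$ there is a vector $d(u)\ne0$ such that $u+\lambda d(u)\in R$ for all $\lambda\in\F_q^*$.
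\end{definition}

\begin{lemma}\label{lem:nikodym}
If $R\ne\F_q^k$ is a Nikodym set, then $K=\sqrt{(q^k-1)/|R|}$ is admissible.
\end{lemma}
\begin{proof}
Note that $R$ is non-empty and $K\ge1$. Let $\delta=|R|/q^k$. Let $g_1,g_2,\dots$ be independent, uniformly random invertible affine maps of $\F_q^k$, with linear parts $L_1,L_2,\dots$. Let $m(u)$ be the largest $m\ge0$ such that none of $g_1(u),\dots,g_m(u)$ lies in $R$. It is almost surely finite, and $\Pr[m(u)=m]=\delta(1-\delta)^m\le\delta$. Order the points by increasing $m(u)$, breaking ties in a fixed way.

Fix $u$. For $j\le m(u)$, let $w_j$ be the normal multiple of $L_j^{-1}d(g_j(u))$. For every $\lambda\ne0$ we have $g_j(u+\lambda w_j)\in R$, and so $m(u+\lambda w_j)<j\le m(u)$. Hence $w_j\in D_\prec(u)$.

The sequence $(L_j)$ is independent of the sequence $(g_j(u))$. Conditioned on the latter, the number $m(u)$ is fixed, and $w_1,\dots,w_{m(u)}$ are independent and uniform in $\cV$. For a $K$-spread family, Lemma~\ref{lem:sample} now gives
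\[
\Ex_\prec\dim\big(S\mid U(D_\prec(u))\big)\le\sum_{m\ge0}\delta\,(1-1/K)^m\dim S=\delta K\dim S .
\]
By \eqref{eq:avg}, we conclude that $\Ex_v\dim(S\mid W_v)\le\frac{|R|K}{q^k-1}\dim S=(\dim S)/K$.
\end{proof}

\begin{lemma}\label{lem:uniform}
If $k\ge2$, then $K=q^{(k-1)/q}$ is admissible.
\end{lemma}
\begin{proof}
Give each point an independent uniform label in $[0,1]$, and order the points by their labels. Suppose that $u$ has label $\tau$. Distinct lines through $u$ share no other point, so each $w\in\cV$ lies in $D_\prec(u)$ independently with probability $\tau^{q-1}$. Given its size, $D_\prec(u)$ is a uniformly random subset of $\cV$. By Lemma~\ref{lem:sample}, for a $K$-spread family each term on the right of \eqref{eq:avg} is at most $\dim S$ times
\[
\int_0^1\Big(1-\frac{\tau^{q-1}}K\Big)^Md\tau
\le\int_0^\infty e^{-M\tau^{q-1}/K}d\tau
=\Gamma\Big(1+\frac1{q-1}\Big)\Big(\frac KM\Big)^{\frac1{q-1}}
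\le\Big(\frac KM\Big)^{\frac1{q-1}}.
\]
It is therefore enough to have $(K/M)^{1/(q-1)}\le(1-q^{-k})/K$, that is, $K^q\le(1-q^{-k})^{q-1}M$. This holds because
\[
(1-q^{-k})^{q-1}M=\frac{q^k}{q-1}(1-q^{-k})^q\ge\frac{q^k}{q-1}(1-q^{1-k})\ge q^{k-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:binary}
For every $k\ge1$ and every field $\F$ with $\chr\F\ne2$,
\[
\sqrt{2^k-1}\le\vlind_\F(H_k^2)\le\lind_\F(H_k^2)\le2^{\lceil k/2\rceil}+2^{\lfloor k/2\rfloor}-2 .
\]
Thus, among the digraphs $G$ with $\lind_{\F_2}(G)\le k$, the largest values of $\lind_\F(G)$ and of $\vlind_\F(G)$ are both $\Theta(2^{k/2})$, with absolute constants.
\end{theorem}
\begin{proof}
In $\F_2^k$ the set $R=\{0\}$ is a Nikodym set, with $d(u)=u$. Lemmas~\ref{lem:nikodym} and~\ref{lem:transfer} give the lower bound, and Theorem~\ref{thm:scalar} gives the upper bound. The last sentence follows from Lemma~\ref{lem:universal} and Lemma~\ref{lem:basic}(i).
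\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $\chr\F\ne p$. Then $\vlind_\F(H_k^q)\ge q^{(k-1)/q}$. Moreover,
\[
\vlind_\F(H_k^q)\ge
\begin{cases}
\sqrt{2^k-1}&\text{if $q$ is even,}\\[2pt]
q^{-1/2}\big(\tfrac{2q}{q+1}\big)^{k/2}&\text{if $q$ is odd.}
\end{cases}
\]
\end{theorem}
\begin{proof}
The first bound follows from Lemmas~\ref{lem:uniform} and~\ref{lem:transfer}. If $q$ is even, a binary code is also a code over $\F_q$. Hence $H_k^2\preccurlyeq H_k^q$, and Theorem~\ref{thm:binary} applies.

Let $q$ be odd. For $\lambda\in\F_q^*$, the set $R_\lambda=\{z+\lambda z^2:z\in\F_q\}$ has $(q+1)/2$ elements. Let $R$ be the union of the Cartesian powers $R_\lambda^k$. It contains $0$, and it is a Nikodym set with $d(u)=(u_1^2,\dots,u_k^2)$. Also
\[
\frac{q^k-1}{|R|}\ge\frac{q^k-1}{q-1}\Big(\frac2{q+1}\Big)^k\ge\frac1q\Big(\frac{2q}{q+1}\Big)^k .
\]
If $R=\F_q^k$, this shows that the claimed bound is less than $1$, so it is trivial. Otherwise, apply Lemmas~\ref{lem:nikodym} and~\ref{lem:transfer}.
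\end{proof}

For $q=2$ and $q=3$, small undirected graphs already exhibit an exponential cost.

\begin{example}\label{ex:orth}
Let $O_k^q$ be the subgraph of $H_k^q$ induced by the vertices of the form $(w,w)$. It is undirected, it has a scalar code of length $k$ over $\F_q$, and Lemma~\ref{lem:transfer} applies to it.

The graph $O_k^2$ has as vertices the $n=2^{k-1}$ odd subsets of a $k$-set, and two of them are adjacent if their intersection is odd. If $\chr\F\ne2$, then
\[
\sqrt{n/2}=2^{k/2-1}\le\vlind_\F(O_k^2)\le\lind_\F(O_k^2)\le3\sqrt n .
\]

For $q=3$ and any $w_2,\dots,w_k$, at most two values of $w_1$ give $\inner ww=0$. So $O_k^3$ has at least $3^{k-1}/2\ge M/3$ vertices. By Lemma~\ref{lem:uniform}, if $k\ge2$ and $\chr\F\ne3$, then $\vlind_\F(O_k^3)\ge3^{(k-4)/3}$.
\end{example}

\subsection{Fields of Characteristic Zero}
We now show that Theorem~\ref{thm:vector} cannot be improved by more than an absolute constant. We need a standard eigenvalue estimate, and we include its proof. For a function $f$ from a finite set to a real inner product space, let $\bar f$ be its average and let $\Var f=\Ex\|f\|^2-\|\bar f\|^2$.

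\begin{lemma}\label{lem:mixing}
Let $k\ge2t$. Let $f$ and $h$ be functions from $V(H_{k,t}^q)$ to a real inner product space. If $(i,j)$ is a uniformly random edge of $\compl{H_{k,t}^q}$, then
\[
\big|\Ex\inner{h(i)}{f(j)}-\inner{\bar h}{\bar f}\big|\le q^{-(k-2t)/2}\sqrt{\Var h\cdot\Var f}.
\]
\end{lemma}
\begin{proof}
Put the uniform probability measure on the subspaces of $\F_q^k$ of each dimension. Let $J_r$ send a function on $r$-spaces to the function on $(r+1)$-spaces obtained by averaging over subspaces. Its adjoint averages over superspaces, and both operators preserve the mean. Let $\sigma_r$ be the norm of $J_r$ on functions of mean zero, with $\sigma_0=0$.

For $1\le r\le k-1$, let $\Delta$ be the operator that averages over the $r$-spaces meeting a given $r$-space in dimension $r-1$. Then
\[
I-J_r^*J_r=\Big(1-\frac{q-1}{q^{r+1}-1}\Big)(I-\Delta),\qquad
I-J_{r-1}J_{r-1}^*=\Big(1-\frac{q-1}{q^{k-r+1}-1}\Big)(I-\Delta).
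\]
Since $I-\Delta$ is positive semidefinite, it follows that
\[
1-\sigma_r^2\ge\frac{q(q^r-1)}{q^{r+1}-1}\,(1-\sigma_{r-1}^2).
\]
By induction, $1-\sigma_r^2\ge q^r(q-1)/(q^{r+1}-1)>1-1/q$. So the averaging operator from $t$-spaces to $(k-t)$-spaces has norm at most $q^{-(k-2t)/2}$ on functions of mean zero.

A uniform edge $((B,A),(B',A'))$ is obtained by choosing a uniform pair $A'\subseteq B$, and then independent uniform complements $A$ of $B$ and $B'$ of $A'$. Averaging $h$ over $A$ and $f$ over $B'$ preserves their means and does not increase their variances. The claim follows from the norm bound and the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:zero}
If $\chr\F=0$, $t\ge1$ and $k\ge2t$, then
\[
1+q^{(k-2t)/2}\le\vlind_\F(H_{k,t}^q)\le240\,q^{(k-2t)/2}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:vector}. Let $(P_i,Q_i)$ be a linear $(N,T)$-code over $\F$. Its entries generate a field that embeds in $\mathbb C$, so we may assume that $\F=\mathbb C$. Let $\|\cdot\|$ be the Frobenius norm. For $g\in GL_N(\mathbb C)$, define
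\begin{align*}
\Psi(g)&=\Ex_i\Big[\log\det\big((gP_i)^*gP_i\big)+\log\det\big(Q_ig^{-1}(Q_ig^{-1})^*\big)\Big],\\
\rho(g)&=\log\big(\|g\|^2+\|g^{-1}\|^2\big),
\end{align*}
where $i$ is a uniform vertex. Since $(Q_ig^{-1})(gP_i)=I_T$, the Cauchy--Binet formula and the Cauchy--Schwarz inequality give $\Psi\ge0$. The sublevel sets of $\rho$ are compact. So for every $\varepsilon>0$, the function $\Psi+\varepsilon\rho$ has a minimizer $g$.

Let $\Pi_i$ and $\Theta_i$ be the orthogonal projections onto the column spaces of $gP_i$ and $(Q_ig^{-1})^*$. They have rank $T$, and $\Theta_i\Pi_j=0$ for every edge $(i,j)$ of $\compl{H_{k,t}^q}$. Let $X=\bar\Pi-\bar\Theta$. Along the curve $s\mapsto e^{sX}g$, the derivative of $\Psi$ at $s=0$ is $2\tr(X\bar\Pi)-2\tr(X\bar\Theta)=2\|X\|^2$. The derivative of $\rho$ is at most $2\|X\|$ in absolute value. By minimality, $\|X\|\le\varepsilon$.

Let $\varepsilon\to0$ along a sequence on which all the projections converge. In the limit they still have rank $T$, they satisfy $\Theta_i\Pi_j=0$ on edges, and $\bar\Pi=\bar\Theta$. Put $\mu=\|\bar\Pi\|^2$. Since $\tr\bar\Pi=T$, we have $\mu\ge T^2/N$. Also $\Var\Pi=\Var\Theta=T-\mu$. Lemma~\ref{lem:mixing}, applied in the space of Hermitian matrices, gives $\mu\le q^{-(k-2t)/2}(T-\mu)$. Therefore $N/T\ge T/\mu\ge1+q^{(k-2t)/2}$.
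\end{proof}

\subsection{Non-linear Index Codes}
Let $\ell(G)$ be the least number of bits sent by an index code for $G$, linear or not, when each message is one bit. The first part of the next theorem is the known colouring bound (cf.~\cite{LaSp,EJ1}). It shows that the gap in the second part is of the largest possible type.

\begin{theorem}\label{thm:nonlinear}
(i) If $\ell(G)\le k$, then $\lind_\F(G)\le2^k$ for every field $\F$.\\
(ii) For every $k\ge4$, there is an undirected graph $G$ with at most $2^k$ vertices such that $\ell(G)\le k$ and $\vlind_\F(G)\ge2^{k/3}/7$ for every field $\F$.
\end{theorem}
\begin{proof}
(i) Colour each vertex $i$ by the codeword of the message vector $\be_i$. If $(i,j)\in E(\compl G)$, then receiver $i$ has the same side information for $\be_i$ and $\be_j$ but must output different bits. So $i$ and $j$ get different colours, and each colour class is a clique of $G$. Send the sum of the messages in each class.

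(ii) Choose $r$ with $3^r\le2^k<3^{r+1}$, and note that $r\ge2$. Let $G$ consist of $O_k^2$ and $O_r^3$, with all edges between the two parts. It has at most $2^{k-1}+3^r/2\le2^k$ vertices.

Encode the first part by its binary code of length $k$. Encode the second part by its ternary code of length $r$, viewing bits as elements of $\F_3$, and write the result as $k$ bits by a fixed injection. Send the bitwise sum modulo two of these two strings. Each receiver knows all the messages of the other part, so it can remove that part's string and then decode. Hence $\ell(G)\le k$.

Now use Example~\ref{ex:orth}. If $\chr\F\ne2$, then $\vlind_\F(G)\ge2^{k/2-1}$. If $\chr\F=2$, then $\vlind_\F(G)\ge3^{(r-4)/3}\ge3^{-5/3}\,2^{k/3}$. Both bounds exceed $2^{k/3}/7$.
\end{proof}

\section{Conclusion}\label{sec:concl}
The homomorphism framework of \cite{EJ1,EJ2} reduces the change of field in linear index coding to the index of a single digraph. We determined this index, up to an absolute constant, in two settings. For binary scalar codes of length $k$, it is $\Theta(2^{k/2})$ in every other characteristic. For $(k,t)$-codes over any finite field $\F_q$ with $k\ge2t$, the vector linear index is $\Theta(q^{(k-2t)/2})$ in characteristic zero. We also showed that, for fixed $q$, every change of characteristic has an exponential worst-case cost, and so does the passage from non-linear to linear codes.

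Two gaps remain. We do not know whether Theorem~\ref{thm:vector} is tight in positive characteristic different from $p$ when $q\ge3$ or $t\ge2$. For example, we only place $\vlind_{\F_2}(H_k^3)$ between $3^{(k-1)/3}$ and $O(3^{k/2})$. We also do not know the right exponent in Theorem~\ref{thm:nonlinear}, which lies between $1/3$ and $1$.

\end{document}
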